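# Growth Rates for the Number of Linear Pieces in Multi-Stage Stochastic Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decomposition and partitioning methods work with the linear pieces of the expected future cost. We ask how many pieces there can be when the size of each period is fixed and the horizon $T$ grows. The programs have $d$ state variables and independent random right hand sides with at most $k$ outcomes per period. For $d,k\ge2$ and a sufficiently large fixed period size, the worst case over all real data is $\exp\Theta(\min(d,k)^T)$, except when $d\le k\le 2d-2$. In that range the base lies strictly between $d-1$ and $d$. We determine it for $k=2d-2$, and for $d=k=2$ it is the golden ratio. We also determine the growth rate for feasibility cuts, apart from a similar range when $d$ is even. On suitable programs the partitioning method must cross every piece, while outer linearization needs two cuts.

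Subject classification: Stochastic programming; large scale systems programming.

Birge [1982] proposed two methods for multi-stage stochastic linear programs. The nested decomposition method stores linear pieces of the expected future cost as cuts. The partitioning method moves from one piece to an adjacent one. Propositions 1 and 2 of that report bound the number of cuts essentially by the number of rows in the next period. The same count is used there to estimate the storage for a test problem that exhausted the available memory.

That count, which goes back to Murty [1968], is appropriate for the cuts supporting one optimal solution. It does not bound the cuts that describe the whole function, or the pieces that partitioning may cross. We ask how these numbers grow with the horizon when every period is small.

Two counting arguments show that one period can at most raise the number of pieces to the power $\min(d,k)$, up to a constant factor. We find exactly when this rate can be sustained. It fails for $d\le k\le 2d-2$, because the largest families of new breaks created in a period are parallel, and parallel families must be combined in pairs to be used fully.

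Section 1 states the results. Section 2 gives the upper bounds on the number of pieces, and Section 3 gives the constructions. Section 4 treats feasibility cuts, and Section 5 returns to the two algorithms.

## 1. Problem Formulation

We consider the program

$$\min\{c_1x+Q_2(L_1x): A_1x=b_1,\ x\ge0\},\tag{1}$$

where $Q_{T+1}=0$ and, for $t=2,\dots,T$ and $y\in R^d$,

$$Q_t(y)=\sum_j p_t^jW_{t,j}(y),\tag{2}$$

$$W_{t,j}(y)=\min\{c_tx+Q_{t+1}(L_tx): A_tx=\xi_t^j+E_{t-1}y,\ x\ge0\}.\tag{3}$$

This is Birge's model with independent right hand sides and linking matrices $B_t=E_tL_t$ of rank at most $d$. Each period has at most $k$ outcomes $\xi_t^j$, with probabilities $p_t^j>0$. Each $A_t$ has at most $n$ rows and $n$ columns. The data are arbitrary real numbers and may depend on $t$ and $T$. We assume that $Q_2$ is finite somewhere and is never $-\infty$.

The *number of pieces* of $Q_2$ is the least number of affine functions (optimality cuts) whose maximum equals $Q_2$ on its domain. Let $P(T)$ be the largest possible number of pieces. Let $F(T)$ be the largest number of inequalities (feasibility cuts) that can be required to describe the domain of $Q_2$.

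Throughout, $d$, $k$ and $n$ are fixed, and $n$ is at least a constant depending on $d$ and $k$. The letter $C$ and the asymptotic notation hide constants depending only on $d,k,n$. For $1\le a\le d-1$, let $\rho_a$ be the positive root of

$$\rho^2=(d-1)\rho+a.\tag{4}$$

Then $d-1<\rho_1<\dots<\rho_{d-1}<d$.

**Proposition 1.**

(a) If $\min(d,k)=1$, then $\log P(T)=\Theta(T)$.

(b) If $2\le k\le d-1$, then $\log P(T)=\Theta(k^T)$.

(c) If $d\ge2$ and $k\ge2d-1$, then $\log P(T)=\Theta(d^T)$.

(d) If $d\le k\le 2d-2$, then $\log P(T)=\Omega(\rho_{k-d+1}^T)$ and $\log P(T)=O(\rho_{d-1}^T)$. These bounds agree when $k=2d-2$.

The lower bounds hold for programs with complete recourse.

Table I. The base $\rho$ in $\log P(T)=\Theta(\rho^T)$. A bracket gives lower and upper bounds.

| | $k=2$ | $k=3$ | $k=4$ | $k=5$ | $k=6$ | $k\ge7$ |
|---|---|---|---|---|---|---|
| $d=2$ | $(1+\sqrt5)/2$ | 2 | 2 | 2 | 2 | 2 |
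| $d=3$ | 2 | [2.41, 2.74] | $1+\sqrt3$ | 3 | 3 | 3 |
| $d=4$ | 2 | 3 | [3.30, 3.80] | [3.56, 3.80] | $(3+\sqrt{21})/2$ | 4 |

**Proposition 2.** Let $d\ge2$ and $s=\lfloor d/2\rfloor$. If $\min(k,s)=1$, then $\log F(T)=\Theta(T)$. Otherwise $\log F(T)=O(\min(k,s)^T)$. This bound is of the right order, except possibly when $d$ is even and $s\le k\le2s-2$. In that case $\log F(T)=\Omega(\max(s-1,\sqrt2)^T)$.

The general constructions use coefficients and probabilities of very different magnitudes. Proposition 8 shows that small fixed data and equal probabilities suffice when $d\ge2k+2$.

Exponentially many pieces were found in deterministic parametric programs by Murty [1980]. Related constructions are the deformed products of Amenta and Ziegler [1999] and the polygons of Ben-Tal and Nemirovski [2001]. Birge and Louveaux [1988] count pieces in the two-stage case. Forcier, Gaubert and Leclère [2024] describe the polyhedral structure of the multi-stage functions. Girard [2026] uses the additive growth of the count for one storage variable. We know of no earlier determination of the doubly exponential rates above.

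Approximate solution behaves differently. Under Lipschitz assumptions, Lan [2022], Zhang and Sun [2022] and Leclère [2026] obtain iteration bounds polynomial in $T$ for fixed $d$ and fixed accuracy.

Using one formula twice by means of a universal quantifier is the device behind the doubly exponential bounds of Davenport and Heintz [1988], Weispfenning [1988], and Brown and Davenport [2007]. Their formulas contain disjunctions, which a linear program cannot use. We replace these by convex penalties. Section 4 also uses the sawtooth expansion of $x^2$ employed by Yarotsky [2017].

## 2. Upper Bounds on the Number of Pieces

We may assume that every $Q_t$ and $W_{t,j}$ is finite. To see this, append columns $[I,-I]$ with cost $\mu$ to each $A_t$, $t\ge2$. On its domain, the original $Q_2$ is a maximum over finitely many dual solutions of the deterministic equivalent for periods $2,\dots,T$. These remain dual feasible for large $\mu$. The new $Q_2$ is therefore finite everywhere and unchanged on the old domain. A later function taking the value $-\infty$ would do so identically and force $Q_2=-\infty$.

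This step at most triples $n$. It also transfers any lower bound on $P(T)$ to programs with complete recourse.

A *cell* of a proper polyhedral convex function $f$ is a nonempty set of minimizers of $f$ minus a linear function. The cells form a polyhedral complex. A relatively open convex set on which $f$ is affine lies in the relative interior of one cell. For finite $f$ on $R^d$, cells of dimension $d-1$ are *walls* and cells of dimension $0$ are *vertices*. The number of pieces is the number of $d$-dimensional cells. We write $\Phi(f)$ for the number of all cells.

Each function (3) has the form

$$W(y)=\min_{y'}\{q(y,y')+Q(y')\},\tag{5}$$

where $q(y,y')=\min\{cx:Ax=\xi+Ey,\ Lx=y',\ x\ge0\}$. Every cell of $q$ is the image of a face of $\{(y,x):Ax=\xi+Ey,\ x\ge0\}$. Hence $q$ has at most $2^n$ cells.

**Proposition 3.** For a cell $e$ of $W$, let $O_e$ be the set of optimal pairs $(y,y')$ in (5) with $y\in e$. There are a cell $G$ of $q$ and a cell $\sigma$ of $Q$, called the *label* of $e$, such that

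$$O_e=G\cap(R^d\times\sigma),\qquad \operatorname{ri}O_e\subset\operatorname{ri}G\cap(R^d\times\operatorname{ri}\sigma).$$

The label determines $e$, and $\operatorname{aff}e$ is the projection of $\operatorname{aff}G\cap(R^d\times\operatorname{aff}\sigma)$. If a cell $e'\subset e$ has label $(G',\sigma')$, then $G'\subset G$.

*Proof.* Let $e$ minimize $W(y)-\pi y$. Then $O_e$ is the set of minimizers of $q+Q-\pi y$. The sum $q+Q$ is affine on $O_e$, so both convex terms are affine there. This gives $G$, $\sigma$ and the inclusion.

On $G\cap(R^d\times\sigma)$, the function $q+Q-\pi y$ is affine and is minimized at a relative interior point. It is therefore constant, which gives the equality. The statement about affine hulls follows because the relative interiors meet. Finally, $O_{e'}\subset O_e\subset G$, so $G$ meets $\operatorname{ri}G'$ and contains $G'$. ■

It follows that $\Phi(W_{t,j})\le2^n\Phi(Q_{t+1})$. A cell of the sum (2) is an intersection of one cell from each term, so $\Phi(Q_t)\le\prod_j\Phi(W_{t,j})$. The sum is also affine on each face of the arrangement of the wall hyperplanes of its terms. An arrangement of $m\ge1$ hyperplanes has $O(m^d)$ faces. Thus

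$$\log\Phi(Q_t)\le\min(d,k)\log\Phi(Q_{t+1})+C,\tag{6}$$

which proves the upper bounds in Proposition 1(a)–(c).

For part (d), let $d\ge2$. A *chamber* of a family of hyperplanes is a component of the complement of its union. We attach three numbers to a finite function $f$:

(i) $\ell(f)$ is two plus the number of hyperplanes spanned by its walls.

(ii) $h(f)$ is one plus the least size of a family of hyperplanes such that, for each chamber, all walls meeting that chamber are parallel.

(iii) $\lambda(f)$ is the maximum, over lines $\Lambda$, of the number of vertices $v$ with $\partial f(v)\cap\Lambda\ne\emptyset$.

Taking all wall hyperplanes in (ii) shows that $h(f)\le\ell(f)$. Any hyperplane contains at most $\ell(f)^{d-1}$ vertices, since each is its intersection with $d-1$ wall hyperplanes.

**Proposition 4.** In (5),

$$h(W)\le C\ell(Q)^{d-1},\qquad \ell(W)\le C\big(\ell(Q)^{d-1}+\lambda(Q)\big).$$

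*Proof.* Call a wall of $W$ *special* if its label is $(G,v)$ with $v$ a vertex of $Q$. The affine hull of any other cell of $Q$ is an intersection of at most $d-1$ wall hyperplanes. By Proposition 3, the walls that are not special therefore span at most $C\ell(Q)^{d-1}$ hyperplanes.

For a cell $G$ of $q$, let

$$U_G=\{u:(u,0)\text{ is parallel to }G\},$$

and let $(\gamma,\gamma')$ be the gradient of an affine function equal to $q$ on $G$. A special wall with label $(G,v)$ spans a translate of $U_G$, so in this case $\dim U_G=d-1$.

We count the special walls belonging to one $G$. If the projection of $\operatorname{aff}G$ on the $y'$ coordinates is not all of $R^d$, the vertices $v$ lie in a fixed hyperplane. There are then at most $\ell(Q)^{d-1}$ of them.

Otherwise $\dim G=2d-1$, and the space $V=\{w:(0,w)\text{ is parallel to }G\}$ has dimension at least $d-1$. There is an optimal pair $(y,v)$ in $\operatorname{ri}G$. Hence $v$ minimizes $Q(y')+\gamma'y'$ on $v+V$, first locally and then globally. It follows that $\partial Q(v)$ meets $-\gamma'+V^\perp$, which is a point or line depending only on $G$. There are at most $\lambda(Q)$ such vertices. This proves the bound on $\ell(W)$.

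Call a $d$-dimensional cell of $W$ *exceptional* if its label has $U_G=R^d$. At an optimal pair $(y,y')$ in $\operatorname{ri}O_e$ for such a cell $e$, we have $W(y+u)\le W(y)+\gamma u$ for all small $u$. The gradient of $W$ on $e$ is therefore $\gamma$. Different cells have different gradients, so there are at most $2^n$ exceptional cells. Special walls have at most $2^n$ directions, and a convex cell has at most two walls in each direction. The exceptional cells thus have at most $C$ special walls in all.

Let $H$ consist of the hyperplanes of these walls and of all walls that are not special. If a $d$-dimensional cell with label $(G,\sigma)$ is not exceptional, each of its special walls has $U_{G'}\subset U_G$ and $\dim U_G\le d-1$. These walls are parallel. Consequently, for every $d$-dimensional cell, those of its walls that meet a chamber of $H$ are parallel.

Any two walls meeting one chamber can be joined inside it by a polygonal path in general position that avoids the cells of dimension at most $d-2$. Successive walls on the path bound a common cell, and so are parallel. This proves the bound on $h(W)$. ■

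The restriction on the number of outcomes enters in the next result.

**Proposition 5.** Let $Q=\sum_{j=1}^kp^jW_j$ with $k\le2d-2$. Put $\ell=\max_j\ell(W_j)$ and $h=\max_jh(W_j)$. Then

$$\ell(Q)\le k\ell,\qquad\lambda(Q)\le Ch\ell^{d-1}.$$

*Proof.* The first bound is immediate. Let $H$ be the union of the families defining the $h(W_j)$, together with the coordinate hyperplanes. Then $|H|\le Ch$, and at most $Ch\ell^{d-1}$ vertices of $Q$ lie on members of $H$.

Fix a line $\Lambda$. Consider a vertex $y$ in a chamber $\Delta$ of $H$, with $\partial Q(y)\cap\Lambda\ne\emptyset$. The walls of $W_j$ meeting $\Delta$ have a common normal $\nu_j$. Hence, on $\Delta$, the function $p^jW_j$ is an affine function plus $f_j(\nu_jy)$, where $f_j$ is convex and piecewise linear. If there are no such walls, we take $\nu_j=0$ and $f_j=0$. Thus

$$\partial Q(y)=g+\sum_j\partial f_j(\nu_jy)\,\nu_j,$$

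where $g$ depends only on $\Delta$. Since $y$ is a vertex, the $\nu_j$ for which $f_j$ has a kink at $\nu_jy$ span $R^d$. The affine space

$$S=\Big\{\beta\in R^k:g+\sum_j\beta_j\nu_j\in\Lambda\Big\}$$

therefore has dimension $k-d+1\le d-1$.

Choose an extreme point $\beta$ of the intersection of $S$ with the box $\prod_j\partial f_j(\nu_jy)$. There is a set $J$ of $\dim S$ coordinates that determine a point of $S$, and for which $\beta_j$ is an endpoint of $\partial f_j(\nu_jy)$. Let $\sigma_j$ be the cell of $W_j$ containing $y$ in its relative interior. We call

$$\big(\Delta,\ J,\ (\sigma_j)_{j\in J}\big)$$

the *record* of $y$.

The record determines the intervals $\partial f_j(\nu_jy)$ for $j\in J$, so it leaves at most $2^k$ choices for $\beta$. Given $\beta_j$, at most two kinks of $f_j$ have $\beta_j$ as a subgradient. Since $y$ is determined by $d$ kinks, each record belongs to at most $C$ vertices.

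It remains to count records. As $|J|\le d-1$, some $u\ne0$ is orthogonal to all $\nu_j$, $j\in J$. Moving from $y$ parallel to $u$ within $\Delta$ changes none of the $\sigma_j$, $j\in J$. In one of the two directions the point must leave $\Delta$, because $H$ contains the coordinate hyperplanes.

Choose $\epsilon>0$ smaller than the distance to $\bigcup H$ from every vertex not on $\bigcup H$. Before leaving $\Delta$, the moving point meets one of the $2|H|$ hyperplanes lying at distance $\epsilon$ from a member of $H$. Now form the arrangement of $H$ and all wall hyperplanes of the $W_j$. The record is determined by $J$ and the face of this arrangement containing the meeting point. One hyperplane meets at most $C(|H|+k\ell)^{d-1}\le C\ell^{d-1}$ faces. There are thus at most $Ch\ell^{d-1}$ records. ■

Put $\ell_t=\max_j\ell(W_{t,j})$ and $h_t=\max_jh(W_{t,j})$. For $k\le2d-2$, Propositions 4 and 5 give

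$$h_t\le C\ell_{t+1}^{d-1},\qquad\ell_t\le Ch_{t+1}\ell_{t+1}^{d-1}.$$

Hence

$$\log\ell_t\le(d-1)(\log\ell_{t+1}+\log\ell_{t+2})+C.\tag{7}$$

The characteristic equation of (7) is (4) with $a=d-1$. Since $\ell_T,\ell_{T-1}\le C$ and $\Phi(Q_2)\le C\ell_2^d$, the upper bound in Proposition 1(d) follows.

## 3. A Folding Construction

In this section $I=[0,1]$, and functions are polyhedral, convex and finite on their stated domains. A function on $I$ has *size* $M$ if it has at least $M$ kinks in $(0,1)$.

A function $Z$ on $I^2$ is a *fold* if $Z(x,\cdot)$ has a unique minimizer $\tau(x)$ for every $x$. The map $\tau$ is then continuous and piecewise affine. The fold has *size* $N$ if $\tau$ takes the values $0$ and $1$ alternately at some $N+1$ increasing points.

**Proposition 6.**

(a) For each fold $Z$ of size $N$ there is an $\epsilon>0$ with the following property. If $\phi$ is an $\epsilon$-Lipschitz function of size $M$, then $\min_y\{Z(x,y)+\phi(y)\}$ has size $NM$. If $\phi$ is a fold of size $M$ that is $\epsilon$-Lipschitz in its first argument, then $\min_y\{Z(x,y)+\phi(y,z)\}$ is a fold of size $NM$.

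(b) Let $f$ have size $M\ge1$, and extend it to $R$ by prolonging its first and last pieces. For any $p,p'>0$ there are $\alpha,\alpha',\delta>0$ such that

$$pf(x-\alpha z)+p'f(x+\alpha'z)-\delta z\tag{8}$$

is a fold of size $2M$.

*Proof.* (a) The slopes of the functions $Z(x,\cdot)$ form a finite set. By uniqueness of the minimizer, none is zero. Take $\epsilon$ below their absolute values. The minimum is then attained at $y=\tau(x)$. With $g(x)=Z(x,\tau(x))$, it equals $g(x)+\phi(\tau(x))$ or $g(x)+\phi(\tau(x),z)$. In the second case the unique minimizing $z$ is $\tau_\phi(\tau(x))$. It alternates $M$ times during each of the $N$ passages of $\tau$ across $I$.

In the first case, take one passage and one kink of $\phi$. Let $x$ be the first point of the passage at which $\tau$ reaches that kink. If $\tau$ is affine near $x$, it is not constant there. Then $\phi\circ\tau$ has a convex kink at $x$, which the convex function $g$ cannot cancel.

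If $\tau$ is not affine near $x$, then $g$ has a kink at $x$. Otherwise the graph $\{(x,y):Z(x,y)\le g(x)\}$ of $\tau$ would be convex near $x$. The slope of $\phi\circ\tau$ changes by at most $2\epsilon$ times the Lipschitz constant of $\tau$. For small $\epsilon$ this cannot cancel any kink of $g$. We obtain $NM$ distinct kinks.

(b) Choose $p\alpha=p'\alpha'$, with $\alpha$ and $\alpha'$ less than half the length of every piece of $f$ in $I$. Choose $\delta$ less than $p\alpha$ times the smallest jump in the slope of $f$. Where it exists, the derivative of (8) in $z$ is

$$p\alpha\,[f'(x+\alpha'z)-f'(x-\alpha z)]-\delta.$$

This is either $-\delta$ or positive, so the minimizer is unique. It is $1$ at the midpoints of the pieces and $0$ at the kinks. ■

We need to keep both a function and a fold in the same $Q_t$. Let

$$D_0=[-2,-1]\times I^{d-1},\qquad D_1=[1,2]\times I^{d-1},$$

and let $D$ be their convex hull. Suppose that $Q_{t+1}$ is finite on $D$. A *call* on a unit cube is a function

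$$V(y)=\min\{\gamma+Q_{t+1}(y'):(y,y',\gamma)\in\Gamma\}.$$

Here $\Gamma$ is a polytope whose number of vertices is bounded in terms of $d$, whose $y$-projection is the cube, and whose $y'$-projection lies in $D$.

**Proposition 7.** Let $V_{j,i}$ be calls on $D_i$, for $j=1,\dots,k$ and $i=0,1$, and let $p^j$ be positive probabilities. There is a period (2)–(3), of size bounded in terms of $d$ and $k$, and a number $\mu$, such that $Q_t$ is finite on $D$ and

$$Q_t(y)=\sum_jp^jV_{j,i}(y)+\mu|y_1|\qquad\text{for }y\in D_i.$$

*Proof.* We use a convex hull formulation as in Balas [1979]. Introduce one variable $x_v\ge0$ for each vertex $(y^v,y'^v,\gamma^v)$ of each $\Gamma_{j,i}$. Give it the cost $\gamma^v+\mu|y_1^v|$, and put $L_tx=\sum x_vy'^v$. One group of rows requires $\sum x_vy^v=y$. Another $k$ rows set the total weight on the vertices belonging to $j$ equal to the $j$-th component of the right hand side. Outcome $j$ is the $j$-th unit vector on these rows.

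Under outcome $j$, the available triples form the convex hull of $\Gamma_{j,0}\cup\Gamma_{j,1}$. Thus $W_{t,j}$ is finite on $D$.

Let $y\in D_1$, and suppose that weight $m$ is placed on $\Gamma_{j,0}$. The terms in $\mu$ total at least $\mu y_1+2\mu m$. The chosen triple is within a constant times $m$ of a point of $\Gamma_{j,1}$. Both $Q_{t+1}$ on $D$ and $V_{j,1}$ on $D_1$ are Lipschitz. The remaining cost is therefore at least $V_{j,1}(y)-\kappa m$, with $\kappa$ independent of $\mu$. For $\mu\ge\kappa$ we may take $m=0$, which gives the formula. The cube $D_0$ is treated in the same way. ■

*Proof of the lower bounds in Proposition 1.* Identify each cube with $I^d$ by translation. We say that $Q_t$ *holds* a function of one or two coordinates on a cube if that function results from subtracting an affine function and minimizing over the other coordinates.

Suppose that $Q_{t+1}$ holds a function $f$ on $D_0$ and a fold $Z$ on $D_1$. Then $Z(y_i,y_{i+1})$ is a call: fix the two relevant coordinates of $y'$, leave the others free in $D_1$, and let $\gamma$ cancel the affine function. Similarly, the extension of $f$, evaluated at an affine function $u$ of $y$, is a call. This follows from

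$$f(u)=\min_{u'\in I}\{f(u')+\max(\theta_-(u-u'),\theta_+(u-u'))\},$$

where $\theta_-$ and $\theta_+$ are the extreme slopes of $f$. An affine function of $y$ may be added to any call.

There are therefore two ways to place a fold on a pair $(y_i,y_{i+1})$. A *single link* is $p^jZ$ and uses one outcome. A *double link* is (8), with weights $p^j,p^{j+1}$, and uses two outcomes.

For part (d), put $a=k-d+1$. On each cube, place $d-1$ links on the successive pairs $(y_1,y_2),\dots,(y_{d-1},y_d)$.

(i) On $D_0$, use $d-a$ single links and $a-1$ double links, followed by the term $p^kf(y_d)$.

(ii) On $D_1$, use $d-1-a$ single links and $a$ double links.

Each chain uses exactly $k$ outcomes, which we assign from left to right.

Choose the weights $p^1\ge p^2\ge\cdots$ successively. A term beginning with outcome $j$ has Lipschitz constant in its first argument at most $2p^j$ times a constant depending on $f$ and $Z$. The links preceding it in its chain are already fixed. We may therefore take $p^j$ so small that, in both chains, Proposition 6(a) applies to this term and the composition of the preceding links. At the end, rescale the weights and the constants $\delta$ by a common factor so that the weights sum to one.

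By Proposition 7, $Q_t$ holds a function of $y_1$ on $D_0$ and a fold in $(y_1,y_d)$ on $D_1$. If $r_t$ and $r'_t$ are the logarithms of their sizes, then

$$r_t\ge ar_{t+1}+(d-a)r'_{t+1},\qquad r'_t\ge ar_{t+1}+(d-1-a)r'_{t+1}.\tag{9}$$

By (4), the matrix in (9) has the positive eigenvector $(\rho_a+1,\rho_a)$ with eigenvalue $\rho_a$. In period $T$ we supply an explicit function and an explicit fold, both of size $2$. Thus $r_3=\Omega(\rho_a^T)$. Period 2 makes one call, giving $Q_2(y)=f(y_1)$ for the function $f$ held by $Q_3$.

For part (c), use only chain (i), on both cubes, with $d-1$ double links. This takes $2d-1$ outcomes and gives $r_t\ge dr_{t+1}$.

For part (b), use only a chain of $k$ single links on $y_1,\dots,y_{k+1}$. This gives $r'_t\ge kr'_{t+1}$. Period 2 converts the last fold into a function of the same size, by Proposition 6(a) with $\phi(y)=\epsilon|y-\frac12|$.

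For part (a), take one state, one outcome and a fixed fold $Z$ of size $2$. Start from a function with one kink, and let

$$Q_t(y)=\min_{y'\in I}\{\kappa_tZ(y,y')+Q_{t+1}(y')\}.$$

For large $\kappa_t$, the size doubles in each period. ■

## 4. Feasibility Cuts

Let $X_t$ be the domain of $Q_t$, and let $m$ be the number of faces of $X_{t+1}$. The polyhedron

$$\{(y,x):A_tx=\xi_t^j+E_{t-1}y,\ x\ge0,\ L_tx\in X_{t+1}\}$$

has at most $2^nm$ faces. Its projection on $y$ has no more. The set $X_t$ is an intersection of at most $k$ such projections, so it has at most $Cm^k$ faces and is described by at most $Cm$ inequalities. By the upper bound theorem of McMullen [1970], a polyhedron in $R^d$ described by $m'$ inequalities has $O(m'^{\lfloor d/2\rfloor})$ faces. Thus $X_t$ has at most $Cm^{\min(k,s)}$ faces. This proves the upper bounds in Proposition 2.

For the lower bounds we set all costs to zero. The columns used in Proposition 7, with one polytope for each outcome, realize any recursion

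$$X_t=\{y:\text{for each }j\text{ there is }y'\in X_{t+1}\text{ with }(y,y')\in\Gamma_j\},\tag{10}$$

where the $\Gamma_j$ are polytopes with a bounded number of facets.

Let $g_N$ be the piecewise linear interpolant of $x^2-x$ at the multiples of $1/N$. Let $\tau_N(x)$ be the distance from $Nx$ to the nearest even integer. Then

$$g_N(x)=x^2-x+\tau_N(x)(1-\tau_N(x))/N^2,\qquad\tau_M\circ\tau_N=\tau_{NM}.$$

Substitution gives

$$g_{NM}(x)=g_N(x)+g_M(\tau_N(x))/N^2.\tag{11}$$

On $I^2$, define $Z_N(x,z)=g_N(x)+|z-\tau_N(x)|/N^2$. The slopes of $g_M$ on $I$ are at most $1-1/M$ in absolute value. Hence $g_M$ and $Z_M(\cdot,z)$ are $1$-Lipschitz. Both minima below are therefore attained at $y=\tau_N(x)$, and (11) gives

$$g_{NM}(x)=\min_{y\in I}\{Z_N(x,y)+g_M(y)/N^2\},\tag{12}$$

$$Z_{NM}(x,z)=\min_{y\in I}\{Z_N(x,y)+Z_M(y,z)/N^2\}.\tag{13}$$

With $\epsilon=1/(2N)$, we also have

$$Z_{2N}(x,z)=\max\{g_N(x)-\epsilon^2z,\ \ g_N(x-\epsilon)+2\epsilon x-\epsilon-2\epsilon^2+\epsilon^2z\}.\tag{14}$$

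Indeed, the two terms equal $g_{2N}(x)\pm\epsilon^2(\tau_{2N}(x)-z)$. These equalities hold at the multiples of $\epsilon$, and all terms are affine between them.

A polytope $X$ *represents* a function $\phi$ on $I$ or $I^2$ if there are affine maps $\chi$ and $\omega$ such that $\chi(X)$ is the domain of $\phi$ and

$$\phi(x)=\min\{\omega(y):y\in X,\ \chi(y)=x\}.$$

If $X_{t+1}$ represents $\phi$, one outcome in (10) can impose $w\ge\phi(x)$, where $w$ and $x$ are affine in the current state. The shifted term in (14) is also available, because for $-\epsilon\le u\le1$,

$$g_N(u)=\min\{g_N(u')+(1+1/N)(u'-u):u'\in I,\ u'\ge u\}.$$

Thus, if $X_{t+1}$ represents $g_N$, two outcomes can impose $w\ge Z_{2N}(x,z)$.

*Proof of the lower bounds in Proposition 2.* We keep all $x_i$ in $I$ and all $w_i$ in $[-1,1]$. Period $T$ represents $g_2$ or $Z_2$ explicitly. There are four constructions.

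(i) Let $m\le k$ and $2m+1\le d$, and suppose that $X_{t+1}$ represents $Z_N$. On the state $(x_0,\dots,x_m,w_1,\dots,w_m)$, impose $w_i\ge Z_N(x_{i-1},x_i)$ for $i=1,\dots,m$. By (13), $X_t$ represents $Z_{N^m}$, with $\chi=(x_0,x_m)$ and $\omega=\sum_iw_i/N^{2(i-1)}$. This gives base $\min(k,s)$ for odd $d$. For even $d$, it gives base $\min(k,s-1)$.

(ii) Let $k\ge2s-1$, and suppose that $X_{t+1}$ represents $g_N$. On the state $(x_1,\dots,x_s,w_1,\dots,w_s)$, impose $w_i\ge Z_{2N}(x_i,x_{i+1})$ for $i<s$, and $w_s\ge g_N(x_s)$. By (12), $X_t$ represents $g_{N'}$ with $N'=(2N)^{s-1}N$. This gives base $s$.

(iii) Let $d=4$ and $k=2$. One period passes from $g_N$ to $Z_{2N}$ by (14). A set representing $Z_{2N}$ also represents $g_{2N}=\min_zZ_{2N}$. The preceding period can therefore impose $w_1\ge Z_{2N}(x_1,x_2)$ and $w_2\ge g_{2N}(x_2)$, and so represent $g_{4N^2}$. This gives base $\sqrt2$.

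(iv) With two states and one outcome, impose $w\ge Z_2(x,\chi(y'))+\omega(y')/4$. By (12), this passes from $g_N$ to $g_{2N}$. It gives $\log F(T)=\Omega(T)$ whenever $d\ge2$.

In each case, period 2 imposes $g_N(x)\le w\le1$ for the final value of $N$. This set needs at least $N$ inequalities. ■

With more state variables, the extreme coefficients can be avoided.

**Proposition 8.** Let $k\ge2$ and $d\ge2k+2$. The rate $\exp\Theta(k^T)$, for feasibility cuts and for pieces, is attained with equally likely outcomes and data in $\{0,\pm1,\pm2,\pm4\}$. The periods $2,\dots,T-1$ are identical and do not depend on $T$.

*Proof.* Let $\mathcal R$ relate $(x,v)\in I^2$ to $(x',v')\in I^2$ when

$$x'\le2x,\qquad x'\le2-2x,\qquad4v\le x'+v'.$$

The function $y-g_N(y)$ is increasing on $I$. By (11),

$$-g_{2N}(x)=\max_{0\le x'\le\tau_2(x)}(x'-g_N(x'))/4.$$

By induction, $L$ steps of $\mathcal R$ can lead from $(x,v)$ to a point with second coordinate zero exactly when $v\le-g_{2^L}(x)$.

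Let the state be $k+1$ points $y^0,\dots,y^k$ of $I^2$. Before the last period, outcome $j$ requires the next state to have first point $y^{j-1}$ and last point $y^j$. In the last period it requires $(y^{j-1},y^j)\in\mathcal R$. The selection by outcome can be written with the stated coefficients: a difference of two numbers in $I$ is bounded in absolute value by $0$ when the condition is required, and by $1$ otherwise. The inequalities of $\mathcal R$ are switched off similarly, by a right hand side of $4$.

It follows that $X_t$ consists of the states whose successive points are joined by $k^{T-t}$ steps of $\mathcal R$. A section of $X_2$ therefore projects onto a polygon with at least $2^{k^{T-1}}$ edges. By the upper bound theorem, $X_2$ needs $\exp\Omega(k^T)$ inequalities.

Now allow every row to be violated at unit cost. The resulting $Q_2$ is nonnegative and vanishes exactly on $X_2$. Its pieces give a description of $X_2$, so they are at least as numerous. The upper bounds were proved above. ■

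## 5. Consequences for the Algorithms

The preceding results count the cuts in a full description. A particular run may need far fewer. The next proposition shows when the methods of Birge [1982] meet these counts.

**Proposition 9.**

(a) The programs of Section 3 can be modified to have one first period decision and the following property. When periods $2,\dots,T$ are treated as one second stage, the partitioning method must cross every linear piece of the constructed function to reach the optimum. The decomposition method stops after two optimality cuts.

(b) For the programs in the proof of Proposition 2, there is a choice among tied optimal vertices under which nested decomposition adds at least $N$ feasibility cuts to period 1. Here $N$ is the final value in that proof.

*Proof.* (a) We have $Q_2(y)=f(y_1)$. Restrict the first period decision $x=y_1$ to an interval $[b,b']\subset(0,1)$ containing all kinks of $f$ in its interior. Give $x$ unit cost. Add a linear term to $Q_2$ so that the total cost is strictly decreasing.

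Both methods begin by minimizing the first period cost, and so start at $b$. In the partitioning method, a set of second stage bases defines an interval on which $Q_2$ is affine. Each new interval contains the current point. Every piece must therefore be crossed before the method reaches $b'$.

In the decomposition method, the cut at $b$ sends the master solution to $b'$. After the cut at $b'$, that point remains optimal for the master and the cut is exact there. The method stops.

(b) Let period 1 choose $(x,w)\in I\times[-1,1]$ at zero cost. Every vertex of the current master polygon is optimal. Until this polygon equals $\{g_N(x)\le w\le1\}$, it has an infeasible vertex, which the method may choose. Each of the $N$ lower edges requires its own cut. ■

Part (a) does not depend on the order in which adjacent regions are examined. Part (b) does depend on unfavorable tie breaking. We do not claim such a bound for every implementation of nested decomposition.

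## 6. Summary

For programs with periods of fixed size, we determined the worst case order of the logarithm of the number of linear pieces for all $d$ and $k$ outside the range $d\le k\le2d-3$. This includes every case with at most two states or at most two outcomes. For $d,k\ge2$, the base is $\min(d,k)$ exactly when $k$ lies outside $d\le k\le2d-2$. At $k=2d-2$ it is the positive root of $\rho^2=(d-1)(\rho+1)$.

In the remaining range we have only the bounds of Proposition 1(d), and the first open case is $d=k=3$. For feasibility cuts, the rate is open only for even $d$ with $d/2\le k\le d-2$.
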